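# A Short Consistency Proof for the Blanchard–Scott Decontamination Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard and Scott (2014) constructed a discrimination rule for multiclass classification with unknown label noise. They proved it consistent when the class distributions are jointly irreducible, the mixing matrix is recoverable, and the VC classes it uses satisfy standard approximation and growth conditions. We give a shorter proof for the same rule under the same assumptions. Joint irreducibility supplies, for each class, one set on which that class nearly excludes the others. Testing the estimated noise proportions on these sets alone leaves a finite system of linear inequalities, and the sign pattern of the inverse mixing matrix forces the estimate to be close to the truth. The only external result used is the VC inequality.

## 1 Introduction

In classification with label noise, the sample labeled $i$ contains points from several classes. Let $P_1,\dots,P_L$, $L\ge2$, be the true class distributions on a measurable space $(\mathcal X,\mathcal C)$. For each $i$ the learner observes

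$$X^i_1,\dots,X^i_{n_i}\ \overset{iid}{\sim}\ \tilde P_i=\sum_{j=1}^L\pi_{ij}P_j .$$

Both the $P_j$ and the row-stochastic matrix $\Pi=(\pi_{ij})$ are unknown. The goal is a classifier that is asymptotically optimal for the $P_j$.

Blanchard and Scott (2014, Theorem 1) achieve this for jointly irreducible $P_j$ and recoverable $\Pi$. Their rule subtracts from each $\tilde P_\ell$ as much of the other contaminated distributions as the data allow, and then minimizes the resulting estimate of the risk.

The difficulty is to show that the subtracted weights converge to the right values. The original proof first establishes consistency of a projection estimator for arbitrary distributions, using semicontinuity and a finite covering of the simplex of weights. It then identifies the limit, by transferring the projection to the rows of $\Pi$ and solving a fractional program.

We bound the error of the weights directly. The true weights are feasible for the empirical problem, so the estimated weights have at least as large a sum. The estimated weights in turn satisfy the empirical constraints on $L-1$ fixed, nearly pure sets. These two facts already determine the weights up to a small error.

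### 1.1 Related Work

The model, the assumptions and the rule are due to Blanchard and Scott (2014). Our formulation follows the supplement to that paper and the restatement of its assumptions by Katz-Samuels, Blanchard and Scott (2019), who refer to the earlier paper for the population-level proofs on label noise.

The two-sample estimator, and the idea of analyzing it on one nearly optimal set, go back to Blanchard, Lee and Scott (2010). Scott (2015) obtained a two-sample rate of convergence from an exactly pure set. Lemma 1 below applies the same viewpoint to each class against the rest, and the irreducibility it uses is condition (A) of Sanderson and Scott (2014).

Pure sets correspond to the anchors of separable matrix factorization (Donoho and Stodden, 2003). Recently, Bonnet-Guerrini et al. (2026) proved identifiability from exact anchor regions. For different estimators, de Juan et al. (2026) bound the error in a noise transition matrix through the purity of selected sets.

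Lemma 2 is an explicit error bound for linear inequalities, in the spirit of Hoffman (1952). The final passage from weights to classifiers is the standard sieve argument (Devroye, Györfi and Lugosi, 1996), also used by Blanchard and Scott and by Sanderson and Scott. Our contribution is the proof of Proposition 1 from Lemmas 1 and 2.

### 1.2 Notation

Vectors are rows, $e_\ell$ is the $\ell$th unit vector, and $\pi_\ell$ is the $\ell$th row of $\Pi$. The empirical distribution of the $i$th sample is $\hat P_i$. We write $\mathbf n\to\infty$ for $\min_i n_i\to\infty$, and make the usual measurability assumptions on suprema and data-dependent choices.

The VC inequality (Devroye et al., 1996, Theorem 12.5, with Sauer's lemma) states that for a class $\mathcal D$ of sets of VC dimension $V$ and any $t>0$,

$$\Pr\Big(\sup_{C\in\mathcal D}|\hat P_i(C)-\tilde P_i(C)|>t\Big)\le 8(n_i+1)^V e^{-n_it^2/32}.\tag{1}$$

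## 2 Conditions on the Contamination Model

**(A) Joint irreducibility.** If $\sum_i\gamma_iP_i$ is a probability distribution, then every $\gamma_i\ge0$.

**(B) Recoverability.** For each $\ell$ there is a vector $\nu_\ell\ge0$ with $\nu_{\ell\ell}=0$ and $\kappa_\ell:=\sum_j\nu_{\ell j}<1$ such that

$$\pi_\ell=(1-\kappa_\ell)e_\ell+\nu_\ell\Pi.\tag{2}$$

Blanchard and Scott list three forms of recoverability, of which (B) is the second. We do not need their equivalence, since each of the other two gives (B) at once. The first asks for (2) together with a maximality property. The third asks that $\Pi^{-1}$ have positive diagonal and nonpositive off-diagonal entries, and dividing row $\ell$ of $\Pi^{-1}\Pi=I$ by $(\Pi^{-1})_{\ell\ell}$ then gives (2).

Put $a_\ell=(e_\ell-\nu_\ell)/(1-\kappa_\ell)$. Equation (2) says that $a_\ell\Pi=e_\ell$. Hence the matrix $A$ with rows $a_\ell$ is $\Pi^{-1}$, and

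$$P_\ell=\sum_j a_{\ell j}\tilde P_j,\qquad a_{\ell\ell}\ge1,\qquad a_{\ell j}\le0\quad(j\ne\ell).\tag{3}$$

We write $M=\sum_{i,j}|a_{ij}|$.

## 3 Estimating the Mixture Proportions

### 3.1 The Estimator

The estimator uses classes of sets $\mathcal C_1,\mathcal C_2,\ldots\subset\mathcal C$ and deterministic margins $\epsilon_i^k=\epsilon_i^k(\mathbf n)>0$, subject to two conditions.

**P1.** As $\mathbf n\to\infty$, we have $\epsilon_i^k\to0$ for each fixed $i$ and $k$, and $\Pr(E)\to1$, where
$$E=\big\{|\hat P_i(C)-\tilde P_i(C)|\le\epsilon_i^k\ \text{ for all } i,\ k \text{ and } C\in\mathcal C_k\big\}.$$

**P2.** For every distribution $Q$ and every $C\in\mathcal C$, $\ \inf_k\inf_{C'\in\mathcal C_k}Q(C\,\Delta\,C')=0$.

Blanchard and Scott take $\epsilon_i^k$ to be a uniform deviation bound over $\mathcal C_k$ with failure probability $c\delta_i/k^2$, where $\delta_i\to0$. Our P1 is what their choice gives after a union bound. For example, if $\mathcal C_k$ has VC dimension $v_k<\infty$, then (1) yields P1, with $\Pr(E)\ge1-\sum_i1/n_i$, for

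$$\epsilon_i^k=\sqrt{32\big(v_k\log(n_i+1)+\log(16k^2n_i)\big)/n_i}.\tag{4}$$

Let $S_\ell$ be the set of probability vectors $\mu\in\mathbb R^L$ with $\mu_\ell=0$. For $\mu\in S_\ell$ define

$$\hat G_\ell(\mu)=\inf_k\ \inf_{C\in\mathcal C_k}\ \frac{\hat P_\ell(C)+\epsilon_\ell^k}{\big(\sum_j\mu_j(\hat P_j(C)-\epsilon_j^k)\big)_+},$$

where a ratio with denominator zero is $+\infty$. Let $\hat\mu_\ell$ be any maximizer, and set $\hat\kappa_\ell=\hat G_\ell(\hat\mu_\ell)$ and $\hat\nu_\ell=\hat\kappa_\ell\hat\mu_\ell$.

Clearing denominators shows that, for $t\in[0,\infty)$, we have $t\le\hat G_\ell(\mu)$ if and only if $u=t\mu$ satisfies

$$\sum_ju_j\big(\hat P_j(C)-\epsilon_j^k\big)\le\hat P_\ell(C)+\epsilon_\ell^k\qquad\text{for all }k\text{ and }C\in\mathcal C_k.\tag{5}$$

In particular, the sets $\{\hat G_\ell\ge t\}$ are nested closed subsets of the simplex $S_\ell$, so a maximizer exists.

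### 3.2 Consistency

The first lemma provides the sets on which we test (5).

**Lemma 1.** *Assume (A) and P2. For every $i$ and every $\eta\in(0,1)$, there are $k$ and $C\in\mathcal C_k$ with*
$$\sum_{j\ne i}P_j(C)<\eta P_i(C).$$

The second shows that these tests suffice.

**Lemma 2.** *Assume (B), and let $\eta\ge0$. Suppose that $v\in\mathbb R^L$ satisfies $v_\ell=0$, $\sum_jv_j\le0$, and $(v\Pi)_i\ge-\eta$ for all $i\ne\ell$. Then $\|v\|_1\le2M^2\eta$.*

We apply it to the difference between the true and the estimated weights.

**Proposition 1.** *Assume (A), (B), P1 and P2. For every $\ell$, $\hat\nu_\ell\to\nu_\ell$ and $\hat\kappa_\ell\to\kappa_\ell$ in probability as $\mathbf n\to\infty$.*

The proofs are in Appendix A.

## 4 A Consistent Discrimination Rule

For a measurable classifier $f:\mathcal X\to\{1,\dots,L\}$, let $R_\ell(f)=P_\ell(f\ne\ell)$. Performance is measured by

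$$R(f)=\Phi\big(R_1(f),\dots,R_L(f)\big),\qquad R^*=\inf_fR(f),$$

where $\Phi:\mathbb R^L\to\mathbb R$ is any fixed continuous function. This covers the minmax error and the probability of error under given class priors.

Following (3), set

$$\hat a_\ell=\frac{e_\ell-\hat\nu_\ell}{1-\hat\kappa_\ell},\qquad \hat R_\ell(f)=\sum_j\hat a_{\ell j}\hat P_j(f\ne\ell),\qquad \hat R=\Phi(\hat R_1,\dots,\hat R_L).$$

Let $\mathcal F_1,\mathcal F_2,\dots$ be families of classifiers. Let $V_k<\infty$ be the largest, over $\ell$, of the VC dimensions of the classes $\{\{f\ne\ell\}:f\in\mathcal F_k\}$. The families must approximate the optimal risk.

**P3.** $\lim_{k\to\infty}\inf_{f\in\mathcal F_k}R(f)=R^*$.

Given positive tolerances $\tau_k\to0$ and indices $k(\mathbf n)$, the rule $\hat f$ is any member of $\mathcal F_{k(\mathbf n)}$ with

$$\hat R(\hat f)\le\inf_{f\in\mathcal F_{k(\mathbf n)}}\hat R(f)+\tau_{k(\mathbf n)}.$$

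If some $\hat\kappa_\ell\ge1$, then $\hat f$ may be chosen arbitrarily.

**Theorem 1** (Blanchard and Scott, 2014). *Assume (A), (B) and P1–P3. Suppose that, as $\mathbf n\to\infty$,*

$$k(\mathbf n)\to\infty\qquad\text{and}\qquad\frac{V_{k(\mathbf n)}\log n_i}{n_i}\to0\quad\text{for each }i.\tag{6}$$

*Then $R(\hat f)\to R^*$ in probability.*

The proof is in Appendix B.

## 5 Discussion

The original argument treats arbitrary distributions first, so it needs a test set for every weight vector and a covering argument to reduce these to finitely many. Under (A), the same $L-1$ sets work for all weight vectors. We therefore never compute the population projection or prove uniqueness of a residue. We also do not reprove the consistency of the projection estimator for arbitrary distributions (Proposition 2 of the original paper), which Theorem 1 turns out not to need.

The proof is also quantitative. Assume (B), use the margins (4), and suppose that each class has an exactly pure set $C_i\in\mathcal C_{k_i}$, meaning $P_i(C_i)>0=P_j(C_i)$ for $j\ne i$. For large $\mathbf n$, Section A.3 then applies with $\eta=4\max_{i,j}\epsilon_j^{k_i}/P_i(C_i)$. With $n=\min_in_i$, it gives $\|\hat\nu_\ell-\nu_\ell\|_1=O(\sqrt{\log n/n})$ with probability at least $1-L/n$. This is a multiclass counterpart of the rate of Scott (2015).

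## A Proofs for Section 3

### A.1 Proof of Lemma 1

The signed measure $\sum_{j\ne i}P_j-\eta P_i$ has total mass $L-1-\eta>0$ and a negative coefficient. If it were nonnegative, normalizing it would contradict (A). So it is strictly negative on some $C\in\mathcal C$.

Replacing $C$ by $C'$ changes its value by at most $\sum_jP_j(C\,\Delta\,C')$. By P2 with $Q=L^{-1}\sum_jP_j$, it is therefore also strictly negative on some $C'\in\bigcup_k\mathcal C_k$. ∎

### A.2 Proof of Lemma 2

Let $d=v\Pi$, so that $v=dA$. By the signs in (3), the equation $0=v_\ell=\sum_id_ia_{i\ell}$ gives

$$d_\ell=\frac1{a_{\ell\ell}}\sum_{i\ne\ell}|a_{i\ell}|\,d_i\ \ge\ -\eta\sum_{i\ne\ell}|a_{i\ell}|.$$

The negative parts of the $d_i$ thus add up to at most $\eta\sum_{i\ne\ell}(1+|a_{i\ell}|)$, which is at most $M\eta$ because $a_{ii}\ge1$. Since $\Pi$ is stochastic, $\sum_id_i=\sum_jv_j\le0$, so the positive parts add up to no more than the negative parts. Hence $\|d\|_1\le2M\eta$, and $\|v\|_1\le M\|d\|_1\le2M^2\eta$. ∎

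### A.3 Proof of Proposition 1

Fix $\ell$, and fix $\eta\in(0,1)$ with $4M^2\eta<1-\kappa_\ell$. For each $i\ne\ell$, Lemma 1 gives a set $C_i\in\mathcal C_{k_i}$ with $P_i(C_i)>0$ and $\sum_{j\ne i}P_j(C_i)\le\eta P_i(C_i)$. By P1, for all large $\mathbf n$,

$$4\max_j\epsilon_j^{k_i}\le\eta P_i(C_i)\qquad\text{for every }i\ne\ell.$$

Take such an $\mathbf n$, and suppose that $E$ holds.

*The estimate subtracts enough.* By (2), $\sum_j\nu_{\ell j}\tilde P_j\le\tilde P_\ell$ as measures. On $E$ this implies that $\nu_\ell$ satisfies (5), so $\hat\kappa_\ell\ge\kappa_\ell$. Put $u=\min(\hat\kappa_\ell,1)\,\hat\mu_\ell$. Then $u$ satisfies (5), and $\kappa_\ell\le\sum_ju_j\le1$.

*What remains has almost nonnegative coefficients.* Write $\tilde P_\ell-\sum_ju_j\tilde P_j=\sum_j\gamma_jP_j$ with $\gamma=\pi_\ell-u\Pi$, and note that every $\gamma_j\le1$. For $i\ne\ell$, apply (5) to $C_i$ and use $E$ to replace the empirical probabilities by true ones. Since $\sum_ju_j\le1$, we obtain

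$$-\eta P_i(C_i)\ \le\ -4\max_j\epsilon_j^{k_i}\ \le\ \sum_j\gamma_jP_j(C_i)\ \le\ (\gamma_i+\eta)P_i(C_i).$$

Thus $\gamma_i\ge-2\eta$ for all $i\ne\ell$.

*Conclusion.* The vector $v=\nu_\ell-u$ has $v_\ell=0$ and $\sum_jv_j\le0$. By (2), $v\Pi=\gamma-(1-\kappa_\ell)e_\ell$. Lemma 2, with $2\eta$ in place of $\eta$, gives

$$\|\nu_\ell-u\|_1\le4M^2\eta<1-\kappa_\ell.$$

In particular $\sum_ju_j<1$, so the truncation was inactive and $u=\hat\nu_\ell$. We have shown that on $E$, for all large $\mathbf n$,

$$|\hat\kappa_\ell-\kappa_\ell|\le\|\hat\nu_\ell-\nu_\ell\|_1\le4M^2\eta.$$

The result follows because $\Pr(E)\to1$ and $\eta$ can be arbitrarily small. ∎

## B Proof of Theorem 1

Proposition 1 and $\kappa_\ell<1$ show that, with probability tending to one, every $\hat\kappa_\ell<1$, and that $\hat a_\ell\to a_\ell$ in probability. By (3), every classifier $f$ satisfies

$$|\hat R_\ell(f)-R_\ell(f)|\le\|\hat a_\ell-a_\ell\|_1+M\max_j\big|\hat P_j(f\ne\ell)-\tilde P_j(f\ne\ell)\big|.$$

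By (1) and (6), the last term tends to zero in probability, uniformly over $f\in\mathcal F_{k(\mathbf n)}$. Since $\Phi$ is uniformly continuous on $[-1,2]^L$, it follows that

$$D_{\mathbf n}:=\sup_{f\in\mathcal F_{k(\mathbf n)}}|\hat R(f)-R(f)|\to0\quad\text{in probability.}$$

When every $\hat\kappa_\ell<1$, the definition of $\hat f$ gives

$$0\le R(\hat f)-R^*\le2D_{\mathbf n}+\tau_{k(\mathbf n)}+\Big(\inf_{f\in\mathcal F_{k(\mathbf n)}}R(f)-R^*\Big).$$

The last two terms tend to zero by $k(\mathbf n)\to\infty$ and P3. ∎
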